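\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vol}{\ep_{\mathrm{vol}}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\mft}{\mathfrak{t}}

\title{A Short Proof of the Hyperpfaffian Formula\\ for Constellation Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Wolff's theorem that the partition function of a homogeneous constellation ensemble, with positive integer charges at inverse temperature one, is a Hyperpfaffian whenever it is finite. A single differentiation in the exterior algebra replaces the shuffle algebra and treats all parities together. The same computation gives the multicomponent and circular formulas.
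\end{abstract}

\section{Introduction}

Take $K$ horizontal lines in the complex plane, and place one charged particle on each so that all $K$ have the same real part. This column of particles, which slides left and right as a unit, is a \emph{constellation}. Several constellations, repelling logarithmically and confined by an external potential, form a \emph{constellation ensemble}. Wolff \cite{W} introduced the following kinds:
\begin{enumerate}
\item \emph{Monocharge} ensembles, where all particles carry one charge $L$.
\item \emph{Homogeneous} ensembles, where the charge may depend on the line.
\item \emph{Multicomponent} ensembles, where the charge may instead depend on the constellation.
\end{enumerate}
Each has an analogue on concentric circles. The main theorem of \cite{W} (Theorem 4.1, extended in Theorem 6.1) writes the partition function of an ensemble of the first two kinds as the Hyperpfaffian of a form whose coefficients are single or double integrals.

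We restate that theorem in Section~\ref{sec:results} and prove it from two lemmas. Lemma~\ref{lem:exp} evaluates the ordered integrals by the product rule, and Lemma~\ref{lem:vdm} evaluates a triangular determinant. No result from the literature on these ensembles is used. Sections~\ref{sec:multi} and~\ref{sec:circ} apply the same two lemmas to the multicomponent and circular ensembles. We do not revisit the limits studied in \cite{W}, in which the lines merge or separate.

\subsection{Historical context}

The interpretation of random matrix eigenvalues as a log-gas was developed by Dyson \cite{Dy}. For $\beta=1$ and $\beta=4$, the partition function is a Pfaffian by the integral identities of de Bruijn \cite{dB}. Hyperpfaffian formulas were found by Luque and Thibon \cite{LT} for $\beta$ an even square, and by Sinclair \cite{S1} for $\beta$ an odd square. Mixtures of charges were treated by Sinclair \cite{S2}, with at most one odd species, and by Wolff and Wells \cite{WW} in general. The case of two lines of unit charges is due to Shum \cite{Sh}.

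\subsection{Hyperpfaffian partition functions}

When the total charge of a constellation is even, the integration is already easy. One writes the Boltzmann factor as a product of commuting forms and applies Fubini's theorem. Sinclair and Wells \cite{SW} present this argument for one line and even charge, and we borrow their way of writing the integrand.

The work lies in the odd case. The proof in \cite{W} imports generalized de Bruijn identities from \cite{WW}, where they are derived in the shuffle algebra. Sinclair's proof for one line \cite[\S\S4.2--4.3]{S1} expands the determinant in minors, inserts a Pfaffian of signs, and reorganizes the resulting sums over permutations. An odd number of particles then requires a second argument with a bordered Pfaffian. A further proof of de Bruijn's identity \cite{CDS} uses invariant theory. Here these steps are replaced by the one line \eqref{eq:ode}. It involves no shuffles, expansion in minors or sums over permutations, and it does not depend on the number of constellations or on the parities of their charges.

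The ideas behind our two lemmas are classical. Lemma~\ref{lem:exp} is an instance of the Magnus expansion \cite{Ma}, which stops at its second term when commutators are central, and differentiation is the usual way to check such formulas. Its closest antecedent in this subject is in Luque and Thibon \cite[(24)--(26), (71)]{LT}. They use the terminating Hausdorff series for discrete products of exponentials of odd forms, although they obtain their integral identities through shuffles. The cancellation in \eqref{eq:ode} also underlies Mehta's integration over alternate variables \cite{Me}. Lemma~\ref{lem:vdm} is the confluent Vandermonde identity, proved by the triangularity familiar from Hermite interpolation (see, for example, \cite{SV}) in place of the limit of finite differences in \cite{W}. Our contribution is the direct route from these observations to the partition functions.

\subsection{The homogeneous setup}

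Fix real numbers $y_1<\cdots<y_K$, positive integers $L_1,\ldots,L_K$ and $M$, and a measurable potential $U:\R\to\R$. Put
\[
R=\sum_kL_k,\qquad S=\sum_{j<k}L_jL_k,\qquad N=RM.
\]
The constellation at $x\in\R$ has a particle of charge $L_k$ at each point $x+iy_k$. At inverse temperature $\beta=1$, the Boltzmann factor of $M$ constellations is
\[
\Omega(\vec x)=\prod_{m=1}^Me^{-RU(x_m)}\prod_{(n,j)<(m,k)}\bigl|(x_m+iy_k)-(x_n+iy_j)\bigr|^{L_jL_k},
\]
where pairs are ordered lexicographically. The partition function is
\[
Z_M=\int_{x_1<\cdots<x_M}\Omega(\vec x)\,dx_1\cdots dx_M.
\]
Any $\beta>0$ for which all $\sqrt\beta L_k$ are integers reduces to this case on replacing $L_k$ by $\sqrt\beta L_k$ and $U$ by $\sqrt\beta\,U$.

\section{Preliminary definitions}

\subsection{Exponentials of forms and the Berezin integral}

A \emph{form} is an element of the exterior algebra $\bigwedge(\C^N)$, with generators $\ep_1,\ldots,\ep_N$. We write the wedge product by juxtaposition, and indexed products are taken in increasing order. Even forms commute with all forms. Odd forms anticommute with one another, so they square to zero. Form-valued functions are differentiated and integrated coefficient by coefficient.

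The \emph{Berezin integral} $\int\omega\,d\vol$ is the coefficient of $\vol=\ep_1\cdots\ep_N$ in $\omega$. If $\omega$ has no constant term, then $e^\omega=\sum_n\omega^n/n!$ is a finite sum. If $\omega$ is homogeneous of even degree $N/h$, with $h$ a positive integer, its \emph{Hyperpfaffian} is defined by
\[
\omega^h/h!=\PF(\omega)\,\vol.
\]

\subsection{Wronskians}

Fix monic polynomials $p_1,\ldots,p_N$ with $\deg p_n=n-1$. Let $p(\zeta)=\sum_np_n(\zeta)\ep_n$ and $D^l=\frac1{l!}\frac{d^l}{d\zeta^l}$. To a particle of charge $L$ at $\zeta\in\C$ we attach the $L$-form
\[
W_L(\zeta)=p(\zeta)\,D^1p(\zeta)\cdots D^{L-1}p(\zeta),
\]
and to the constellation at $x$ we attach the $R$-form
\begin{equation}\label{eq:f}
f(x)=(-i)^Se^{-RU(x)}\,W_{L_1}(x+iy_1)\cdots W_{L_K}(x+iy_K).
\end{equation}
The coefficients of a product of vectors are the maximal minors of the matrix with those columns. So, in the notation of \cite[\S6.1]{W},
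\[
f(x)\,dx=\sum_{\mft}\mathrm{Wr}^{\vec L}\otimes\mathrm{Pr}_{\vec y}(\vec p_\mft,x)\,d\mu(x)\,\ep_\mft.
\]

\section{A generalized de Bruijn identity}

\begin{lem}\label{lem:exp}
Let $g:\R\to\bigwedge(\C^N)$ be integrable, with values having no constant term. Write $g=a+b$ with $a$ even and $b$ odd. Then
\[
1+\sum_{n\geq1}\int_{x_1<\cdots<x_n}g(x_1)\cdots g(x_n)\,dx_1\cdots dx_n
=\exp\left(\int_\R a+\iint_{s<t}b(s)b(t)\,ds\,dt\right)\left(1+\int_\R b\right).
\]
\end{lem}

\begin{proof}
Set
\[
B(t)=\int_{-\infty}^tb,\qquad A(t)=\int_{-\infty}^t(a+Bb),\qquad F=e^A(1+B).
\]
Then $F$ is bounded and absolutely continuous, $F(-\infty)=1$, and $F(\infty)$ is the right side of the identity. Since $A$ is even, $(e^A)'=e^AA'$. Since $B$ and $b$ are odd, $BbB=-B^2b=0$. Hence, almost everywhere,
\begin{equation}\label{eq:ode}
F'=e^A\bigl((a+Bb)(1+B)+b\bigr)=e^A(1+B)(a+b)=Fg.
\end{equation}
Thus $F(t)=1+\int_{-\infty}^tF(x)g(x)\,dx$. Take $t=\infty$ and substitute this equation into itself $N$ times. The remainder contains a product of $N+1$ values of $g$, so it vanishes, and the other terms form the left side.
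\end{proof}

This lemma takes the place of \cite[Theorem 3.1]{W}.\footnote{That statement allows unrelated blocks of columns in the different variables, and in that generality it needs a further hypothesis. If $u,v$ are the indicator functions of $[0,1]$ and $[1,2]$, the integral of $\det\mathrm{diag}(u(x_1),u(x_1),v(x_2),v(x_2))$ over $x_1<x_2$ is $1$, whereas the stated formula gives $1/2$. The Hyperpfaffian corollary for identical blocks, which is what the main theorem needs, is correct and follows from Lemma~\ref{lem:exp}.}

\section{Statement of results}\label{sec:results}

With $f$ as in \eqref{eq:f}, define
\[
\gamma=\int_\R f(x)\,dx,\qquad \eta=\iint_{s<t}f(s)f(t)\,ds\,dt.
\]
Adjoin $R$ further generators and let $\xi=\ep_{N+1}\cdots\ep_{N+R}$.

\begin{thm}[Wolff {\cite[Theorems 4.1 and 6.1]{W}}]\label{thm:main}
Suppose that $f$ is integrable or, equivalently, that $Z_M<\infty$. Then $Z_M=\PF(\omega)$, where:
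\begin{enumerate}
\item $\omega=\gamma$ if $R$ is even.
\item $\omega=\eta$ if $R$ is odd and $M$ is even.
\item $\omega=\eta+\gamma\xi$ if $R$ and $M$ are odd, the Hyperpfaffian being taken in $\bigwedge(\C^{N+R})$.
\end{enumerate}
\end{thm}

The monocharge theorem is the case $L_1=\cdots=L_K=L$, where $R=LK$. In \cite{W}, convergence of the coefficient integrals is assumed along with finiteness of $Z_M$. The equivalence of our two hypotheses is a separate matter from the formula, and we check it in Section~\ref{ssec:conv}.

\section{Confluent determinants}

\begin{lem}\label{lem:vdm}
For $\zeta_1,\ldots,\zeta_n\in\C$ and positive integers $\ell_1,\ldots,\ell_n$ with sum $N$,
\[
W_{\ell_1}(\zeta_1)\cdots W_{\ell_n}(\zeta_n)=\prod_{r<s}(\zeta_s-\zeta_r)^{\ell_r\ell_s}\,\vol.
\]
\end{lem}

\begin{proof}
The coefficient of $\vol$ on the left is a determinant. It does not depend on the monic family $p_1,\ldots,p_N$, since two such families differ by a unitriangular matrix. Use the Newton polynomials
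\[
q_{s,l}(\zeta)=(\zeta-\zeta_s)^l\prod_{r<s}(\zeta-\zeta_r)^{\ell_r},\qquad 1\leq s\leq n,\quad 0\leq l<\ell_s,
\]
in lexicographic order. The entry $D^{l'}q_{s,l}(\zeta_{s'})$ is zero for $(s',l')<(s,l)$, and it equals $\prod_{r<s}(\zeta_s-\zeta_r)^{\ell_r}$ for $(s',l')=(s,l)$. So the matrix is triangular, and its diagonal has the stated product.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:proof}

Let $x_1<\cdots<x_M$, and apply Lemma~\ref{lem:vdm} to the points $x_m+iy_k$ with multiplicities $L_k$. The pairs within one constellation contribute $i^S$ times a positive number, and the factor $(-i)^S$ in \eqref{eq:f} cancels this phase. Two constellations $n<m$ contribute
\[
\prod_{j,k}\bigl(x_m-x_n+i(y_k-y_j)\bigr)^{L_jL_k}.
\]
This is positive, because the factors $(j,k)$ and $(k,j)$ are conjugate and those with $j=k$ are positive. Therefore
\begin{equation}\label{eq:boltz}
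f(x_1)\cdots f(x_M)=\Omega(\vec x)\,\vol.
\end{equation}

Now take $g=f$ in Lemma~\ref{lem:exp}. By \eqref{eq:boltz}, the degree $N$ part of the left side is $Z_M\vol$. The right side is $e^\gamma$ for $R$ even and $e^\eta(1+\gamma)$ for $R$ odd. Hence
\[
Z_M\,\vol=
\begin{cases}
\gamma^M/M! & R\text{ even},\\
\eta^h/h! & R\text{ odd},\ M=2h,\\
\eta^h\gamma/h! & R\text{ odd},\ M=2h+1.
\end{cases}
\]
The first two lines are cases 1 and 2. In case 3, we have $(\gamma\xi)^2=0$, and $\eta^{h+1}=0$ because its degree exceeds $N$. So $(\eta+\gamma\xi)^{h+1}/(h+1)!=\eta^h\gamma\xi/h!=Z_M\,\vol\,\xi$. \qed

\subsection{Convergence}\label{ssec:conv}

If $f$ is integrable, then $Z_M<\infty$ by \eqref{eq:boltz}. Conversely, suppose $Z_M<\infty$, and put $d=R(N-R)$. By symmetry and Fubini's theorem, $\Omega(x,x_2,\ldots,x_M)$ is integrable in $x$ for almost every choice of distinct $x_2,\ldots,x_M$. This function is a positive multiple of $e^{-RU(x)}|P(x)|$, where $P$ is monic of degree $d$ and its real zeros are $x_2,\ldots,x_M$. Two disjoint choices give polynomials with $|P(x)|+|\tilde P(x)|\geq c(1+|x|)^d$ on $\R$, for some $c>0$. Thus $(1+|x|)^de^{-RU(x)}$ is integrable.

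It remains to see that each coefficient of $\prod_kW_{L_k}(x+iy_k)$ has degree at most $d$ in $x$. Such a coefficient is a determinant whose rows come from $R$ of the $p_n$, with degrees summing to at most $(N-1)+\cdots+(N-R)=d+\binom R2$. Differentiate it $d+1$ times, row by row. In each resulting determinant, either one polynomial is zero or the degrees sum to less than $\binom R2=0+1+\cdots+(R-1)$. In both cases the polynomials are linearly dependent, and the determinant vanishes.

\section{Multicomponent constellation ensembles}\label{sec:multi}

Fix distinct positive integers $Q_1,\ldots,Q_J$ and a total charge $N$. A constellation of \emph{species} $j$ has charge $Q_j$ on every line, so its total charge is $R_j=KQ_j$. We call the species even or odd according to the parity of $R_j$. For a population $\vec M=(M_1,\ldots,M_J)$ with $\sum_jR_jM_j=N$, the canonical partition function $Z_{\vec M}$ is the integral of the Boltzmann factor over all positions, divided by $\prod_jM_j!$. The isocharge grand canonical partition function, with fugacities $z_j$, is the sum over these populations
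\[
Z_N(\vec z)=\sum_{\vec M}z_1^{M_1}\cdots z_J^{M_J}Z_{\vec M}.
\]

Let $f_j$ be the form \eqref{eq:f} with $L_1=\cdots=L_K=Q_j$. The argument of Section~\ref{ssec:conv}, with $d=R_j(N-R_j)$, shows that $f_j$ is integrable as soon as species $j$ occurs in a population with $Z_{\vec M}<\infty$. Species which occur in no population may be discarded. Define
\[
\gamma_j=\int_\R f_j,\qquad \eta_{j,k}=\iint_{s<t}f_j(s)f_k(t)\,ds\,dt,
\]
and
\[
A=\sum_{j\text{ even species}}z_j\gamma_j+\sum_{j,k\text{ odd species}}z_jz_k\eta_{j,k},\qquad
B=\sum_{j\text{ odd species}}z_j\gamma_j.
\]

\begin{thm}[{\cite[\S8]{W}}; {\cite{WW}} for $K=1$]\label{thm:multi}
If every $f_j$ is integrable, then
\[
Z_N(\vec z)=\int e^A(1+B)\,d\vol.
\]
\end{thm}

\begin{proof}
List the constellations from left to right, with positions $x_1<\cdots<x_n$ and species $j_1,\ldots,j_n$. Each such list arises from $\prod_jM_j!$ labelled configurations. The exponent between two constellations does not depend on the lines, so the proof of \eqref{eq:boltz} applies: $f_{j_1}(x_1)\cdots f_{j_n}(x_n)$ is the Boltzmann factor times $\vol$. Thus $Z_N(\vec z)\vol$ is the degree $N$ part of the left side of Lemma~\ref{lem:exp} for $g=\sum_jz_jf_j$. The right side is $e^A(1+B)$.
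\end{proof}

For even $N$, the formula reads $\int e^A\,d\vol$. For odd $N$, it reads $\int e^AB\,d\vol$, which is the Berezin integral of $\exp(A+B\ep_{N+1})$ in dimension $N+1$. These are the grand canonical expressions of \cite[Theorems 8.1 and 8.2]{W}.

The canonical expressions follow by comparing coefficients in $\vec z$. If $\vec M$ has $n$ constellations of odd species, then
\[
Z_{\vec M}\,\vol=\Biggl(\prod_{j\text{ even species}}\frac{\gamma_j^{M_j}}{M_j!}\Biggr)\frac1{\lfloor n/2\rfloor!}\sum_{(j_1,\ldots,j_n)}\eta_{j_1,j_2}\eta_{j_3,j_4}\cdots.
\]
The sum is over sequences containing each odd species $j$ exactly $M_j$ times, and each product ends in $\gamma_{j_n}$ if $n$ is odd. (For odd $n$, the denominator printed in \cite[Lemma 8.1]{W} is $\lceil n/2\rceil!$, and it should be corrected to the one above.)

\section{Circular ensembles}\label{sec:circ}

Now let $0<y_1<\cdots<y_K$ be radii. The constellation at angle $x\in[0,2\pi)$ has its particles at the points $y_ke^{ix}$, and there is no external potential. Put $u(x)=e^{i(x+\pi/2)/2}$, and replace \eqref{eq:f} by
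\begin{equation}\label{eq:fcirc}
f(x)=e^{-iSx}\,u(x)^{-R(N-R)}\,W_{L_1}(y_1e^{ix})\cdots W_{L_K}(y_Ke^{ix})
\end{equation}
on $[0,2\pi)$, with $f=0$ elsewhere. This function is integrable. Its scalar factor is the density of the measure in \cite[\S9]{W}, with the branch of the half-integer power made explicit.

\begin{thm}[{\cite[\S9]{W}}]
With \eqref{eq:fcirc} in place of \eqref{eq:f}, Theorems~\ref{thm:main} and~\ref{thm:multi} hold for the circular ensembles.
\end{thm}

\begin{proof}
Only the phase in \eqref{eq:boltz} needs checking. The pairs within the constellation at $x$ contribute the phase $e^{iSx}$. For $0\leq x'<x<2\pi$ and $\theta=(x-x')/2\in(0,\pi)$,
\[
y_ke^{ix}-y_je^{ix'}=u(x)u(x')\bigl[(y_k+y_j)\sin\theta-i(y_k-y_j)\cos\theta\bigr].
\]
The bracket is positive for $j=k$ and is conjugated by exchanging $j$ and $k$. As in Section~\ref{ssec:proof}, two constellations of total charges $R$ and $R'$ therefore contribute the phase $(u(x)u(x'))^{RR'}$. The total charges of the constellations other than the one at $x$ sum to $N-R$. So the whole phase attached to $x$ is $e^{iSx}u(x)^{R(N-R)}$, which \eqref{eq:fcirc} cancels.
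\end{proof}

\end{document}
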